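# A Short Convergence Proof for Risk-Averse Total-Reward Q-learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Q-learning with the entropic risk measure (ERM) learns risk-averse policies in undiscounted transient Markov decision processes. Su, Hau, Doko, Panaganti, and Petrik showed that it converges almost surely when its temporal-difference residuals stay bounded. Their argument relies on a general theorem on monotone stochastic approximation and on a separate theory of the ERM Bellman equation. We give a short proof that needs neither. It studies a single state-action pair whose estimate oscillates the most, and it quotes only two textbook facts about martingales. Boundedness of the iterates and existence of a fixed point are conclusions of the argument. The proof also covers almost every run with bounded residuals, even when other runs fail.

## 1 Introduction

Many reinforcement learning tasks end in an absorbing state and give no reason to discount rewards. The total reward criterion (TRC) models such tasks, and the entropic risk measure (ERM) adds an aversion to poor outcomes. With a known transient model, this objective has optimal stationary policies that dynamic programming can find [8]. For unknown models, Su et al. [9] proposed ERM-TRC Q-learning. Their main result [9, Theorem 4.2] is that the algorithm converges almost surely to a Bellman fixed point if its temporal-difference (TD) residuals remain in a bounded interval.

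Related convergence results do not cover this setting. Shen et al. [7] apply a utility function to the TD residual, but they assume discounting and a bi-Lipschitz utility. Thoppe et al. [10] analyze other exponential-utility updates, also with discounting. The elementary proof of Regehr and Ayoub [6] concerns discounted risk-neutral Q-learning. Without discounting, the classical tool is the monotone convergence theorem of Tsitsiklis [11], also given in [2, Proposition 4.6]. It assumes bounded iterates, which Yu and Bertsekas [13] established for risk-neutral stochastic shortest paths.

The only earlier proof for ERM-TRC Q-learning that we know is the one in [9]. It applies the monotone convergence theorem, which creates three tasks beyond controlling the noise. First, the mean update must be a monotone map, which [9] approaches through strong convexity, Lipschitz gradients, and a rescaled step size. Second, a unique fixed point must be known in advance, which [9] imports from [8]. Third, the iterates must be bounded, which [9] attributes to the choice of the residual thresholds.

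Our contribution is a direct proof of the full theorem. Transience provides a state-action pair whose estimate has the largest oscillation, but which has a successor whose estimates all oscillate less. The Bellman target of this pair then oscillates less than its estimate does. That is impossible, because the estimate drifts toward the target and the series of noise terms converges.

The ingredients have classical origins. The crossing argument in Lemma 4.4, and the plan of proving convergence before identifying the limit, come from Blum's analysis of the scalar Robbins–Monro method [3]. Here the target is allowed to move. Comparing the upper and lower limits of a monotone scheme is in the spirit of Barles and Souganidis [1], and our choice of pair is the usual maximum principle for absorbing chains. What we add is to apply that principle to oscillations, including infinite ones, so that one pair yields both boundedness and convergence.

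Section 2 fixes the setting, and Section 3 recalls the algorithm. Section 4 states the theorem and the two lemmas behind it. The appendices contain all proofs.

## 2 Preliminaries for Total-Reward Markov Decision Processes

**Notation.** Random variables carry a tilde, which we drop once a sample path is fixed. Inequalities between vectors and the addition of a scalar are element-wise. The *oscillation* of a real sequence is

$$
\operatorname{osc}(y_i):=\begin{cases}\limsup_i y_i-\liminf_i y_i & \text{if } (y_i) \text{ is bounded},\\ \infty & \text{otherwise.}\end{cases}
$$

It is zero exactly when the sequence has a real limit.

**Entropic risk measure.** Fix a risk level $\beta>0$. For a random variable $\tilde\xi$ with finitely many values, and for $z\in\mathbb R$, let

$$
\operatorname{ERM}_\beta[\tilde\xi]:=-\beta^{-1}\log\mathbb E\exp(-\beta\tilde\xi),
\qquad
\ell_\beta(z):=\beta^{-1}(\exp(-\beta z)-1)+z .
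$$

The derivative $u(z):=\ell_\beta'(z)=1-\exp(-\beta z)$ has the same sign as $z$. For every $y\in\mathbb R$,

$$
\mathbb E\,u(\tilde\xi-y)=u\bigl(\operatorname{ERM}_\beta[\tilde\xi]-y\bigr), \tag{1}
$$

since both sides equal $1-\exp(\beta y)\,\mathbb E\exp(-\beta\tilde\xi)$.

**Transient Markov decision processes.** The model has finite sets of states $\mathcal S$ and actions $\mathcal A$. For a pair $x=(s,a)$, we write $p(x,s')$ for the transition probability and $r(x,s')$ for the reward. A state $s'$ is a *successor* of $x$ if $p(x,s')>0$. The sink $e\in\mathcal S$ has $p(e,a,e)=1$ and $r(e,a,e)=0$ for every action. The set of non-sink pairs is $\mathcal X:=(\mathcal S\setminus\{e\})\times\mathcal A$.

As in [9], we assume throughout that every policy $\pi\in\Pi:=\mathcal A^{\mathcal S}$ is *transient*:

$$
\sum_{t=0}^\infty\mathbb P^{\pi,s}[\tilde s_t=s']<\infty,\qquad \forall s,s'\in\mathcal S\setminus\{e\}. \tag{2}
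$$

In particular, no policy can keep the process forever in a nonempty set of non-sink states. Summing (2) over $s'$ in such a set would give a contradiction.

The value functions are

$$
q^\pi(x):=\limsup_{t\to\infty}\operatorname{ERM}^{\pi,x}_\beta\Bigl[\sum_{k=0}^{t-1}r(\tilde s_k,\tilde a_k,\tilde s_{k+1})\Bigr],
\qquad
q^\star(x):=\max_{\pi\in\Pi}q^\pi(x),
$$

where the process starts from the pair $x$ and then follows $\pi$. The upper limit agrees with the limit used in [9] and spares us an existence result. We do not assume that $q^\star$ is finite.

## 3 Q-learning Algorithm: ERM

This section recalls the Bellman operator and the algorithm of [9]. Its one proposition is proved in Appendix A.

### 3.1 ERM Bellman Operator

For $q\in\mathcal Q:=\mathbb R^{\mathcal S\times\mathcal A}$, let $v_q(s):=\max_a q(s,a)$ and

$$
(Bq)(x):=-\beta^{-1}\log\sum_{s'\in\mathcal S}p(x,s')\exp\bigl(-\beta\,(r(x,s')+v_q(s'))\bigr). \tag{3}
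$$

The formula shows that $B$ is continuous and monotone, and that $B(q+c)=Bq+c$ for $c\in\mathbb R$. It also shows that $(Bq)(x)$ is *strictly* increasing in $v_q(s')$ for each successor $s'$ of $x$.

The theorem of [9] is phrased with the operator

$$
(\hat B_\beta q)(x):=\operatorname*{arg\,min}_{y\in\mathbb R}\sum_{s'\in\mathcal S}p(x,s')\,\ell_\beta\bigl(r(x,s')+v_q(s')-y\bigr).
$$

By (1), the derivative of this objective is $-u((Bq)(x)-y)$, which has the sign of $y-(Bq)(x)$. Hence $\hat B_\beta=B$.

The next proposition explains why fixed points matter. It is close to [9, Theorem 3.1], but it does not presuppose that $q^\star$ is finite. It plays no part in proving convergence to a fixed point.

**Proposition 3.1.** *Suppose that $q\in\mathcal Q$ satisfies $q=Bq$ and $q(e,\cdot)=0$. Then $q=q^\star$. Moreover, $q^\pi=q^\star$ for each policy $\pi$ that is greedy for $q$, meaning that $q(s,\pi(s))=v_q(s)$ for all $s$.*

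### 3.2 ERM Q-learning Algorithm

The algorithm receives pairs $\tilde x_i=(\tilde s_i,\tilde a_i)$, next states $\tilde s_i'$, and step sizes $\tilde\eta_i\ge0$ for $i=0,1,\dots$. Define the TD residuals and the per-pair step sizes by

$$
z(q,x,s'):=r(x,s')+v_q(s')-q(x),\qquad
\tilde z_i:=z(\tilde q_i,\tilde x_i,\tilde s_i'),\qquad
\tilde\eta_i(x):=\tilde\eta_i\,\mathbf 1\{\tilde x_i=x\}.
$$

The iterates are

$$
\tilde q_0:=0,\qquad \tilde q_{i+1}(x):=\tilde q_i(x)+\tilde\eta_i(x)\,u(\tilde z_i). \tag{4}
$$

Algorithm 1 of [9] follows (4), but stops and reports $-\infty$ if $\tilde z_i$ leaves a given bounded interval $[z_{\min},z_{\max}]$. We analyze (4) without this test, which changes nothing on runs that never stop. The algorithm keeps a separate table for each of finitely many risk levels, so it suffices to treat one.

We split each update into a drift toward the Bellman target and a noise term:

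$$
\tilde q_{i+1}(x)=\tilde q_i(x)+\tilde\eta_i(x)\,u\bigl((B\tilde q_i)(x)-\tilde q_i(x)\bigr)+\tilde\phi_i(x). \tag{5}
$$

This equation defines $\tilde\phi_i(x)$.

## 4 Convergence Analysis

We now state the convergence guarantee, which is proved in Appendix B. The sampling assumption is that of [9]. Let $\mathcal F_i$ be the $\sigma$-algebra generated by $\tilde x_i$, $\tilde\eta_i$, and all samples and step sizes with index below $i$. Then $\tilde q_i$ is $\mathcal F_i$-measurable and $\tilde s_i'$ is $\mathcal F_{i+1}$-measurable.

**Assumption 4.1.** For all $i$ and $s'$, almost surely $\mathbb P[\tilde s_i'=s'\mid\mathcal F_i]=p(\tilde x_i,s')$.

**Theorem 4.2.** *Suppose that Assumption 4.1 holds, and let $\mathcal E$ be the event that $\sup_i|\tilde z_i|<\infty$ and*

$$
\sum_{i=0}^\infty\tilde\eta_i(x)=\infty,\qquad \sum_{i=0}^\infty\tilde\eta_i(x)^2<\infty,\qquad\forall x\in\mathcal X. \tag{6}
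$$

*Almost surely on $\mathcal E$, the iterates $\tilde q_i$ converge to some $q_\infty\in\mathcal Q$ with $q_\infty=\hat B_\beta q_\infty$ and $q_\infty(e,\cdot)=0$.*

Theorem 4.2 of [9] assumes that (6) and $\tilde z_i\in[z_{\min},z_{\max}]$ hold almost surely. Then $\mathbb P[\mathcal E]=1$, so that theorem is a special case.

The proof uses two lemmas. The first contains all of the probability. It shows that bounded *observed* residuals force all *possible* residuals to be bounded, and that the noise series therefore converges.

**Lemma 4.3.** *Let $\tilde K_i:=\max\{|z(\tilde q_i,\tilde x_i,s')| : s'\text{ is a successor of }\tilde x_i\}$. Under Assumption 4.1, almost surely on $\mathcal E$:*

*(a) $\sup_i\tilde K_i<\infty$;*

*(b) $\sum_i\tilde\phi_i(x)$ converges for every $x\in\mathcal X$.*

The second lemma is deterministic. A sequence that drifts toward a target in small steps cannot oscillate more than the target.

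**Lemma 4.4.** *Let $(y_i)$ and $(b_i)$ be bounded real sequences, and write $y_{i+1}=y_i+d_i+\phi_i$. Suppose that $y_{i+1}-y_i\to0$, that $\sum_i\phi_i$ converges, and that $d_i\,(b_i-y_i)\ge0$ for all $i$. Then $\operatorname{osc}(y_i)\le\operatorname{osc}(b_i)$.*

Together with Proposition 3.1, the theorem describes what the algorithm learns and when it must stop.

**Corollary 4.5.** *Suppose that Assumption 4.1 holds and that (6) holds almost surely. Fix any real $z_{\min}\le z_{\max}$.*

*(a) On almost every run that never stops, $\tilde q_i\to q^\star$, and for all large $i$ every policy $\pi$ greedy for $\tilde q_i$ has $q^\pi=q^\star$.*

*(b) If $q^\star(x)=-\infty$ for some $x$, the algorithm stops almost surely.*

These statements hold simultaneously for any finite set of risk levels. They can therefore be used unchanged in the reduction from entropic value-at-risk to ERM in [9, Corollary 4.5], which we do not revisit.

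## 5 Conclusion and Limitations

The convergence of ERM-TRC Q-learning follows from examining one pair of maximal oscillation. The argument needs no contraction, no convexity constants, no stochastic approximation theorem, and no prior knowledge of a fixed point.

Two limitations remain, both shared with [9]. First, the result is asymptotic and tabular, and it gives no rate. Second, it is conditional on bounded residuals. When $q^\star$ is finite, we do not estimate the probability that given thresholds stop a run by chance.

## A Proofs of Section 3

### A.1 Proof of Proposition 3.1

We use an exponential change of measure, a standard device in risk-sensitive control [4, 5]. Put

$$
\hat p(x,s'):=p(x,s')\exp(-\beta\,z(q,x,s')).
$$

By (1) and $q=Bq$, each $\hat p(x,\cdot)$ sums to one. Fix $\pi\in\Pi$ and an initial pair $x$, and let $\hat{\mathbb E}$ denote expectation when transitions follow $\hat p$. By transience, $e$ is reachable under $\pi$ from every state. Since $\hat p$ and $p$ have the same support and $\mathcal S$ is finite, the $\hat p$-chain is absorbed in $e$ almost surely.

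Let $\tilde R_t$ be the sum of the first $t\ge1$ rewards. Regrouping terms gives

$$
\sum_{k=0}^{t-1}z\bigl(q,(\tilde s_k,\tilde a_k),\tilde s_{k+1}\bigr)=\tilde R_t-q(x)+\tilde g_t,
\qquad
\tilde g_t:=v_q(\tilde s_t)+\sum_{k=1}^{t-1}\bigl(v_q(\tilde s_k)-q(\tilde s_k,\tilde a_k)\bigr).
$$

The probability of a $t$-step path under $p$ is thus its probability under $\hat p$ times $\exp(\beta(\tilde R_t-q(x)+\tilde g_t))$. Consequently,

$$
\operatorname{ERM}_\beta^{\pi,x}[\tilde R_t]=q(x)-\beta^{-1}\log\hat{\mathbb E}\exp(\beta\tilde g_t).
$$

We have $\tilde g_t\ge v_q(\tilde s_t)$, with equality when $\pi$ is greedy. Absorption and $v_q(e)=0$ give $\hat{\mathbb E}\exp(\beta v_q(\tilde s_t))\to1$. Hence $q^\pi(x)\le q(x)$ for every $\pi$, with equality for greedy $\pi$. ∎

## B Proofs of Section 4

### B.1 Standard Convergence Results

We quote two facts, valid for any filtration $(\mathcal F_i)$.

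**Fact B.1** (Lévy's Borel–Cantelli lemma [12, §12.15]). *Let $\mathcal C_i\in\mathcal F_{i+1}$ be events. Almost surely, if $\sum_i\mathbb P[\mathcal C_i\mid\mathcal F_i]=\infty$, then infinitely many $\mathcal C_i$ occur.*

**Fact B.2** ($L^2$ martingale convergence [12, §12.1]). *Let $\tilde w_i$ be $\mathcal F_{i+1}$-measurable, with $\sum_i\mathbb E\tilde w_i^2<\infty$ and $\mathbb E[\tilde w_i\mid\mathcal F_i]=0$. Then $\sum_i\tilde w_i$ converges almost surely.*

### B.2 Proof of Theorem 4.2

Fix a sample path in $\mathcal E$ on which the conclusions of Lemma 4.3 hold and each $s_i'$ is a successor of $x_i$. This discards only a null set. By induction, $q_i(e,\cdot)=0$ for all $i$, because a sample at the sink then has residual zero. Let

$$
m:=\max_{x\in\mathcal S\times\mathcal A}\operatorname{osc}(q_i(x))\in[0,\infty].
$$

Steps 1–3 assume that $m>0$ and reach a contradiction.

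**Step 1: choose the pair.** Let $\mathcal D$ be the set of states $s$ such that $\operatorname{osc}(q_i(s,a))=m$ for some action $a$. This set is nonempty and does not contain $e$. Take a policy that selects such an action in each state of $\mathcal D$. By transience, it cannot keep the process in $\mathcal D$. Hence some $x\in\mathcal X$ has a successor $s^\circ$ with

$$
\operatorname{osc}(q_i(x))=m,\qquad \operatorname{osc}(q_i(s^\circ,a))<m\quad\forall a\in\mathcal A. \tag{7}
$$

**Step 2: the iterates are bounded.** The oscillations at $s^\circ$ are finite by (7), so $v_{q_i}(s^\circ)$ is bounded. Whenever $x_i=x$,

$$
|q_i(x)|\le|r(x,s^\circ)|+|v_{q_i}(s^\circ)|+K_i ,
$$

and the right side is bounded by Lemma 4.3(a). Since $m>0$, the pair $x$ is sampled infinitely often. Each $q_j(x)$ equals $q_i(x)$ for the first $i\ge j$ with $x_i=x$, so the whole sequence $(q_j(x))$ is bounded. Thus $m<\infty$. As $m$ is the largest oscillation, every coordinate of $q_i$ is bounded.

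**Step 3: the target oscillates less than the estimate.** Let $\overline q:=\limsup_i q_i$ and $\underline q:=\liminf_i q_i$, taken element-wise. For any $\varepsilon>0$ and all large $i$, we have $\underline q-\varepsilon\le q_i\le\overline q+\varepsilon$, and therefore $B\underline q-\varepsilon\le Bq_i\le B\overline q+\varepsilon$.

Moreover, $\overline q\le\underline q+m$, and by (7) this inequality is strict at $(s^\circ,a)$ for every $a$. So $v_{\overline q}\le v_{\underline q}+m$, strictly at the successor $s^\circ$. Formula (3) then gives

$$
\operatorname{osc}\bigl((Bq_i)(x)\bigr)\le(B\overline q)(x)-(B\underline q)(x)<m. \tag{8}
$$

Now apply Lemma 4.4 to (5), with $y_i=q_i(x)$, $b_i=(Bq_i)(x)$, and $d_i=\eta_i(x)\,u(b_i-y_i)$. The increments $\eta_i(x)\,u(z_i)$ tend to zero because $\eta_i(x)\to0$ and $z_i$ is bounded. The noise series converges by Lemma 4.3(b), and $d_i(b_i-y_i)\ge0$ because $u$ preserves signs. The lemma yields $m\le\operatorname{osc}((Bq_i)(x))$, contradicting (8).

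Hence $m=0$, and $q_i$ converges to some $q_\infty\in\mathcal Q$ with $q_\infty(e,\cdot)=0$.

**Step 4: identify the limit.** Take any $x\in\mathcal X$. Summing (5) and using Lemma 4.3(b) shows that

$$
\sum_i\eta_i(x)\,u\bigl((Bq_i)(x)-q_i(x)\bigr)
$$

converges. The second factor tends to $u((Bq_\infty)(x)-q_\infty(x))$. Since $\sum_i\eta_i(x)=\infty$, this limit must be zero, so $(Bq_\infty)(x)=q_\infty(x)$. At the sink, both $Bq_\infty$ and $q_\infty$ vanish. Therefore $q_\infty=Bq_\infty=\hat B_\beta q_\infty$. ∎

### B.3 Proof of Lemma 4.3

Each $\tilde K_i$ is finite and $\mathcal F_i$-measurable.

(a) Let $p_{\min}$ be the smallest positive transition probability. For each integer $N\ge1$, Assumption 4.1 gives

$$
\mathbb P\bigl[|\tilde z_i|>N\mid\mathcal F_i\bigr]\ge p_{\min}\,\mathbf 1\{\tilde K_i>N\}.
$$

If $\sup_i\tilde K_i=\infty$, these conditional probabilities have an infinite sum for every $N$. By Fact B.1, almost every such path has $\sup_i|\tilde z_i|=\infty$ and so lies outside $\mathcal E$.

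(b) By (1), (4), and (5),

$$
\tilde\phi_i(x)=\tilde\eta_i(x)\Bigl(\sum_{s'\in\mathcal S}p(\tilde x_i,s')\exp\bigl(-\beta\,z(\tilde q_i,\tilde x_i,s')\bigr)-\exp(-\beta\tilde z_i)\Bigr).
$$

The first term in parentheses is the conditional mean of the second given $\mathcal F_i$, and almost surely both lie in $(0,\exp(\beta\tilde K_i)]$. Thus $|\tilde\phi_i(x)|\le\tilde c_i:=\tilde\eta_i(x)\exp(\beta\tilde K_i)$, where $\tilde c_i$ is $\mathcal F_i$-measurable. For each integer $N\ge1$, set

$$
\tilde w_i:=\tilde\phi_i(x)\,\mathbf 1\Bigl\{\sum_{j\le i}\tilde c_j^2\le N\Bigr\}.
$$

Then $\sum_i\tilde w_i^2\le N$ and $\mathbb E[\tilde w_i\mid\mathcal F_i]=0$. By Fact B.2, almost surely $\sum_i\tilde w_i$ converges for every $N$. On almost every path in $\mathcal E$, part (a) and (6) give $\sum_j\tilde c_j^2\le N$ for some $N$. For that $N$, we have $\tilde w_i=\tilde\phi_i(x)$ for all $i$. ∎

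### B.4 Proof of Lemma 4.4

We may assume that $(y_i)$ does not converge. It suffices to show that $\limsup y_i\le\limsup b_i$, because negating all four sequences then gives $\liminf y_i\ge\liminf b_i$.

If the first inequality fails, choose $c$ with

$$
\max\{\liminf y_i,\ \limsup b_i\}<c<\limsup y_i .
$$

For each large $n$ with $y_n>c$, let $k$ be the last index below $n$ with $y_k\le c$. Since $\liminf y_i<c$, this index exists and tends to infinity with $n$. For large $n$ and $k<i<n$, we have $y_i>c>b_i$, and hence $d_i\le0$. Therefore

$$
y_n\le c+(y_{k+1}-y_k)+\sum_{i=k+1}^{n-1}\phi_i .
$$

The increment tends to zero by hypothesis, and the sum does so by the Cauchy criterion. Thus $\limsup y_n\le c$, a contradiction. ∎

### B.5 Proof of Corollary 4.5

Almost every run that never stops lies in $\mathcal E$. On almost every such run, Theorem 4.2 and Proposition 3.1 show that $q^\star$ is finite and $\tilde q_i\to q^\star$. If $q^\star$ has an entry equal to $-\infty$, these runs must have probability zero, which proves (b).

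For (a), the sets $\mathcal S$ and $\mathcal A$ are finite. Once $\tilde q_i$ is close enough to $q^\star$, every policy greedy for $\tilde q_i$ is therefore greedy for $q^\star$, and Proposition 3.1 gives $q^\pi=q^\star$. ∎
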